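# Zero-loss conflict-free joint decisions without communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** A coordinator who knows the probabilistic preferences of two players can reproduce both exactly, with no decision conflict, whenever no arm is over-demanded. We ask whether the players can do this with no coordinator and no communication, each knowing only his or her own preference. With shared randomness, they can serve all preferences whose entries are at most $1/k$ only if $k$ exceeds half the number $N$ of arms. We prove that if they also share entanglement, then $k=200$ suffices for every $N\ge200$. The loss and the conflict probability are both exactly zero. The scheme uses $\log_2\log N+O(1)$ entangled qubit pairs, which is optimal up to an additive constant, and $k=3$ is impossible for $N\ge7$. For $M$ players, pairwise entanglement and shared randomness achieve $k=M^{O(M)}$, independently of $N$. With these resources, $k\ge2^{M-1}$ is necessary once $N>M(k-1)$.

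**Keywords:** joint decision-making, resource allocation, preference satisfaction, entanglement, random matrices

## 1 Introduction

Devices that choose radio channels, and agents that explore slot machines, often select at random according to preferences they have learned. Independent selections sometimes coincide, and the resource is then wasted. Avoiding such conflicts normally requires an exchange of information, which may be slow, unavailable or unwelcome.

Shinkawa et al. [1] measured the cost of conflict avoidance by the *loss*, the squared deviation of the resulting selection probabilities from the preferences. For two players with preferences $A$ and $B$, they proved that zero loss is compatible with zero conflicts exactly when $A_i+B_i\le1$ for every arm $i$. Their optimal matrix is computed from both preferences.

Quantum correlations offer a way to avoid this disclosure. Entangled or interfering photons can produce conflict-free random selections [3, 4], and two optical methods that account for preferences were proposed in [2]. One of them provably has zero loss for three arms and identical preferences with all entries below $1/2$. In general both methods have positive loss, and both discard unsuccessful trials.

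This raises a basic question. Can players with different, private preferences over arbitrarily many arms achieve zero loss and zero conflicts in a single trial, without communicating? The task is the opposite of correlated sampling [5], where the players try to agree. A perfect quantum solution to a task with no perfect classical solution is called pseudo-telepathy [6].

The closest earlier result comes from distributed computing. Using a framework of Gur and Li [8], Flin, Li and Suomela [7] showed that one round of quantum communication colors a directed cycle with $2\cdot10^4$ colors, each edge being monochromatic with probability at most any prescribed $\varepsilon>0$. Their nodes are identical and use a common palette. For identical nodes with finitely many qubits, the error cannot be removed in a bounded number of rounds [9]. Our players have distinct roles, so that obstruction does not apply. On the other hand, their palettes are private, the number of arms is unbounded, and no error is allowed.

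We show that the answer is yes, provided that no player favors a single arm too strongly. The required bound does not depend on the number of arms. Theorem 1 treats two players, Theorem 2 shows that its amount of entanglement is optimal, and Theorem 3 treats $M$ players. One step of Theorem 3 follows the same pattern as [7]: a polynomial construction is realized approximately by matrices. We add a correction that makes the result exact. The proof of Theorem 1 instead uses convex duality.

## 2 Theory

### 2.1 Problem formulation

There are $M\ge2$ players and $N$ arms. Player $x$ has a preference $A^x$, a probability vector on the arms. For an integer $k\le N$, a preference is **$k$-spread** if all its entries are at most $1/k$. Some such restriction is needed: if $k<M$, then $k$-spread preferences can over-demand an arm, and even a coordinator fails [1].

A **measurement** is a finite family of positive semidefinite matrices with sum $I$. In a **scheme**, the players share a random variable with finitely many values and a finite-dimensional quantum state. Neither depends on the preferences. Each player measures his or her part of the state and selects the outcome as an arm. The measurement depends only on that player's preference and on the shared random variable.

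Let $\pi_x(i)$ be the probability that player $x$ selects arm $i$. As in [1], the loss is
$$L=\sum_x\sum_i\bigl(\pi_x(i)-A^x_i\bigr)^2 .$$

**Definition.** A scheme is **perfect at level $k$** if, for all $k$-spread preferences, $L=0$ and the selected arms are distinct with probability one. It is **pairwise** if, given the shared random variable, its state is a tensor product of two-party states, one for each pair of players.

A scheme that is perfect at one level is perfect at every higher level.

A **list** is a set of $k$ arms. Orthogonal projections $(P_i)_{i\in T}$ **carry a measurement** if some measurement $(E_i)_{i\in T}$ satisfies $E_i=P_iE_iP_i$ for all $i$. In that case $E_i\le P_i$. We write $\operatorname{avg}$ for the average over the list under consideration. The operator, Hilbert–Schmidt and trace norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$.

**Lemma 1.** *A perfect scheme at level $k$ exists if and only if there are a pure state $\psi$ and projections $P_i^x$ on the players' spaces such that*

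* *(a) $(P_i^x\otimes P_i^y)\psi=0$ for every arm $i$ and all $x\ne y$;*
* *(b) $(P_i^x)_{i\in T}$ carry a measurement for every player $x$ and list $T$.*

*Given such data, the scheme uses the state $\psi$. Given a scheme, $\psi$ can be chosen with invertible one-player reduced states, with no larger local dimensions, and pairwise if the scheme is pairwise.*

*Proof.* Assume (a) and (b). The vector $kA^x$ lies in $[0,1]^N$ and has sum $k$, so it is a convex combination of indicator vectors of lists. Player $x$ can therefore privately draw a list $T$ with $\Pr(i\in T)=kA_i^x$.

The players share a uniform random permutation $\sigma$ of the arms. Each performs the measurement for $\sigma(T)$ and applies $\sigma^{-1}$ to the outcome. By (a), there is no conflict. Given $T$ and $\sigma(T)$, the bijection between them is uniform and independent of that player's outcome. The selection is thus uniform on $T$, and $\pi_x(i)=A_i^x$.

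Conversely, fix a value of the shared variable that has positive probability, and a pure state $\psi$ in the support of the state. In the pairwise case, choose $\psi$ pair by pair. Compress each player's space to the support of his or her reduced state. Let $E^x_{i,T}$ be the measurement for the uniform preference on $T$. Zero loss forces $E^x_{i,T}=0$ for $i\notin T$.

Let $P_i^x$ project onto the span of the ranges of all the $E^x_{i,T}$. Then (b) holds. The absence of conflicts gives $(E^x_{i,T}\otimes E^y_{i,T'})\psi=0$ for all $T,T'$, and taking spans gives (a). ∎

Our constructions use the maximally entangled state $\Omega=d^{-1/2}\sum_j e_j\otimes e_j$. For every projection $P$,
$$\bigl(P\otimes\overline{(I-P)}\bigr)\Omega=0, \tag{1}$$
where the bar denotes entrywise conjugation. For an $n\times n$ unitary $U$, we define the Hermitian unitary
$$X(U)=\begin{pmatrix}0&U\\U^*&0\end{pmatrix}.$$

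### 2.2 Theorem 1

#### 2.2.1 Statement

**Theorem 1.** *For two players and every $N\ge200$, there is a scheme that is perfect at level $200$. It uses shared randomness and at most $\log_2\log N+O(1)$ maximally entangled qubit pairs.*

#### 2.2.2 Auxiliary lemmas

Call a family $(U_i)_{i\in T}$ of $n\times n$ unitaries **balanced** if $\|\operatorname{avg}U_i\|\le0.15$ and, for every matrix $Z$,
$$\Bigl\|\operatorname{avg}U_iZU_i^*-\frac{\operatorname{tr}Z}{n}I\Bigr\|_2\le0.44\|Z\|_2,\qquad \|\operatorname{avg}U_iZU_i\|_2\le0.44\|Z\|_2. \tag{2}$$
The first inequality in (2) is the quantum expander condition [16].

**Lemma 2.** *If $(U_i)_{i\in T}$ is balanced, the projections $(I+X(U_i))/2$, $i\in T$, carry a measurement.*

**Lemma 3.** *There is an absolute constant $C$ with the following property. For $N\ge200$ and $n\ge C\log N$, there are $n\times n$ unitaries $U_1,\dots,U_N$ of which every $200$ form a balanced family.*

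#### 2.2.3 Outline of the proof

If no measurement exists, a separating hyperplane yields two positive matrices with orthogonal supports that the $X(U_i)$ come close to exchanging. Inequalities (2) rule this out, which proves Lemma 2. Lemma 3 is a random matrix estimate, proved in Appendix A.

#### 2.2.4 Proof of Lemma 2

Put $X_i=X(U_i)$, $P_i=(I+X_i)/2$ and $J=\operatorname{diag}(I,-I)$. For Hermitian $K$, define
$$Q(K)=\operatorname{avg}\operatorname{tr}(KX_iKX_i),$$
so that $Q(K)\le\|K\|_2^2$. If $K=\begin{pmatrix}K_1&Z\\Z^*&K_2\end{pmatrix}$, then
$$Q(K)=2\operatorname{avg}\operatorname{tr}(K_1U_iK_2U_i^*)+2\operatorname{Re}\operatorname{avg}\operatorname{tr}(Z^*U_iZ^*U_i).$$
When $\operatorname{tr}K_1=\operatorname{tr}K_2$, the product of these traces is non-negative. Hence (2) gives
$$\operatorname{tr}(JK)=0\quad\Longrightarrow\quad Q(K)\ge-0.44\|K\|_2^2. \tag{3}$$

The sums $\sum_iE_i$ with $E_i=P_iE_iP_i\ge0$ form a convex cone. It is closed because the trace of a sum bounds each summand. Suppose that $I$ lies outside it. Then there is a Hermitian $H$ with
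$$\operatorname{tr}H<0,\qquad P_iHP_i\ge0\quad(i\in T). \tag{4}$$

Since $\operatorname{tr}J=0$ and $P_iJP_i=0$, replacing $H$ by $H+tJ$ preserves (4). Let $s(u)=\operatorname{sgn}(u)\sqrt{|u|}$. The continuous function $t\mapsto\operatorname{tr}\bigl(J\,s(H+tJ)\bigr)$ tends to $\pm\infty$ as $t\to\pm\infty$. We may therefore assume that $\operatorname{tr}(J\,s(H))=0$.

Write $H=a^2-b^2$ with $a,b\ge0$ and $ab=0$. After scaling,
$$\|a\|_2<\|b\|_2=1,\qquad \operatorname{tr}\bigl(J(a-b)\bigr)=0.$$
By (4), $\|bP_iv\|\le\|aP_iv\|$ for every vector $v$. So $bP_i=C_iaP_i$ for a contraction $C_i$, and
$$\operatorname{tr}(bP_ib)=\operatorname{tr}(C_iaP_ib)\le\|aP_ib\|_1=\tfrac12\|aX_ib\|_1.$$
Hölder's inequality for Schatten norms gives the standard comparison of fidelity with affinity:
$$\|aX_ib\|_1\le\|a^{1/2}\|_4\,\|a^{1/2}X_ib^{1/2}\|_2\,\|b^{1/2}\|_4\le\bigl(\operatorname{tr}(aX_ibX_i)\bigr)^{1/2}.$$
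As $\|\operatorname{avg}X_i\|\le0.15$, we have $\operatorname{avg}\operatorname{tr}(bP_ib)\ge0.85/2$. By concavity of the square root,
$$\operatorname{avg}\operatorname{tr}(aX_ibX_i)\ge0.85^2=0.7225.$$
On the other hand, $\|a\pm b\|_2^2<2$, so (3) gives
$$\operatorname{avg}\operatorname{tr}(aX_ibX_i)=\frac{Q(a+b)-Q(a-b)}4\le\frac{2+0.88}{4}=0.72.$$
This contradiction proves the lemma. ∎

#### 2.2.5 Construction of the scheme

Let $n$ be the smallest power of two with $n\ge C\log N$, and take the unitaries of Lemma 3. The players share $\Omega$ in dimension $2n$, which consists of $\log_2(2n)$ qubit pairs. Set
$$P_i^A=\frac{I+X(U_i)}2,\qquad P_i^B=\overline{I-P_i^A}=\frac{I+X(-\overline{U_i})}2.$$
Condition (a) of Lemma 1 is (1). Negation and conjugation preserve balance, so Lemma 2 gives condition (b) for both players. This proves Theorem 1. ∎

### 2.3 Theorem 2

#### 2.3.1 Statement

**Theorem 2.** *Suppose that a two-player scheme is perfect at level $k$, with local dimensions at most $d$ and any amount of shared randomness.*

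1. *$N\le(k-1)\bigl(1+(1+4\sqrt k)^{2d}\bigr)$. For fixed $k$, the scheme therefore needs at least $\log_2\log N-O(1)$ qubits.*
2. *If $N\ge7$, then $k\ge4$.*

In both proofs, we take $\psi$ of full Schmidt rank and projections $P_i^A,P_i^B$ from Lemma 1.

#### 2.3.2 The dimension bound

By (b), at most $k-1$ arms have $P_i^A=0$. For each other arm, contract $\psi$ with a nonzero vector in the range of $P_i^A$ and normalize. This gives a unit vector $v_i$ in the space of player B, and $P_i^Bv_i=0$ by (a).

Suppose that the vectors $v_i$ of some list $T$ are pairwise within distance $k^{-1/2}$. Fix $j\in T$. Since (b) implies $\sum_{i\in T}P_i^B\ge I$,
$$1\le\sum_{i\in T}\|P_i^B(v_j-v_i)\|^2\le\frac{k-1}k,$$
which is impossible. By the usual volume estimate, the unit sphere of $\mathbb C^d$ is covered by at most $(1+4\sqrt k)^{2d}$ balls of radius $1/(2\sqrt k)$. Each ball contains $v_i$ for at most $k-1$ arms. This proves part 1.

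#### 2.3.3 Impossibility at level three

It suffices to exclude $k=3$ on seven arms. Write $a_i=P_i^A\otimes I$ and $b_i=I\otimes P_i^B$, and let $\langle\cdot\rangle$ denote expectation in $\psi$.

Fix $i$ and put $v=b_i\psi$. Let $(E_i,E_j,E_l)$ be the measurement of player A for a list $\{i,j,l\}$. By (a), $E_iv=0$. Hence
$$(a_j+a_l-I)v=Dv,\qquad D=(a_j-E_j)+(a_l-E_l),\qquad 0\le D\le2I.$$
Put $w_j=(a_j-\frac12I)v$, so that $\|w_j\|=\|v\|/2$. Since $D\ge D^2/2$,
$$\langle v,w_j+w_l\rangle\ge\tfrac12\|w_j+w_l\|^2. \tag{5}$$
There are six indices $j\ne i$. From $\|\sum_{j\ne i}w_j\|^2\ge0$, the mean of $\operatorname{Re}\langle w_j,w_l\rangle$ over distinct $j,l$ is at least $-\|v\|^2/20$. Averaging (5) then shows that the mean of $\langle v,w_j\rangle$ is at least $\|v\|^2/10$. Equivalently,
$$\sum_{j\ne i}\langle a_jb_i\rangle\ge3.6\,\langle b_i\rangle.$$

Let $a=\sum_ia_i$ and $b=\sum_ib_i$. Summing over $i$, and then exchanging the players, gives $4\langle ab\rangle\ge7.2\,\langle a+b\rangle$. However,
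$$4\langle ab\rangle\le\|(a+b)\psi\|^2\le7\sum_i\|(a_i+b_i)\psi\|^2=7\,\langle a+b\rangle.$$
Since $\langle a+b\rangle>0$ by (b), this is a contradiction. ∎

### 2.4 Theorem 3

#### 2.4.1 Statement

**Theorem 3.** *Consider $M\ge2$ players, and put $m=M-1$.*

1. *For $k=(40m)^{4m}$ and every $N\ge k$, there is a pairwise scheme that is perfect at level $k$.*
2. *If a pairwise scheme is perfect at level $k$ and $N>M(k-1)$, then $k\ge2^{M-1}$.*

#### 2.4.2 Outline of the proof

Each player's projection is now a tensor product of $m$ factors, to which Lemma 2 does not apply. We therefore give each pair of players two shared registers. In the first, a small subspace is reserved for each player and arm, and these subspaces can absorb any sufficiently small error. The second register, chosen afterwards, makes the error as small as required.

For part 1, put $q=(40m)^2$, so that $k=q^{2m}$.

#### 2.4.3 Reserved subspaces

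For each pair $e$ and arm $i$, we choose projections $\alpha_i^e,\beta_i^e,\gamma_i^e$ on $(\mathbb C^q)^{\otimes N}$ with sum $I$. Order the two players of each pair. Set $(\alpha_i^{x,e},\gamma_i^{x,e})=(\alpha_i^e,\gamma_i^e)$ if $x$ is the first player, and $(\overline{\beta_i^e},\overline{\gamma_i^e})$ if $x$ is the second. For a given player $x$, write
$$\Lambda_i=\bigotimes_{e\ni x}\alpha_i^{x,e},\qquad \Gamma_i=\bigotimes_{e\ni x}\gamma_i^{x,e}.$$

**Lemma 4.** *The projections can be chosen so that, for every player and list $T$,*

* *(i) $\|\operatorname{avg}(I-\Gamma_i)\|<1/16$;*
* *(ii) the linear map $Z\mapsto\sum_{i\in T}\Lambda_iZ\Lambda_i$ is invertible.*

*Proof.* Let $W_i$ act as the clock matrix on the first $i-1$ copies of $\mathbb C^q$, as the cyclic shift on copy $i$, and trivially on the rest. Then $W_i^q=I$, and distinct $W_i,W_j$ commute up to a primitive $q$th root of unity. Let $P,P'$ be eigenprojections of $W_i,W_j$. Since $PW_j^sP=0$ for $0<s<q$, we have $PP'P=P/q$, so $\|PP'\|=q^{-1/2}$.

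Start with $\alpha_i^e,\beta_i^e$ equal to two different eigenprojections of $W_i$. The norm of a sum of projections equals that of the block matrix of their pairwise products. Hence $\operatorname{avg}\alpha_i^e$ and $\operatorname{avg}\beta_i^e$ have norm at most $1/k+q^{-1/2}$, and
$$\|\operatorname{avg}(I-\Gamma_i)\|\le2m\,(1/k+q^{-1/2})<1/16.$$

Now conjugate each triple by its own unitary. Condition (i) persists when these unitaries are near the identity. For a fixed player and list, the determinant of the map in (ii) is a real-analytic function on a connected product of unitary groups.

This function is not identically zero. Take rank-one projections $\varphi_1,\dots,\varphi_{q^2}$ that form a basis of the $q\times q$ matrices. Arrange that $\alpha_i^{x,e}=\varphi_{s(i,e)}\otimes I$, where $(s(i,e))_{e\ni x}$ runs through all $q^{2m}$ tuples as $i$ runs through $T$. The map in (ii) is then a tensor product of identity maps and copies of the invertible map $Z\mapsto\sum_s\operatorname{tr}(\varphi_sZ)\varphi_s$.

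Each of the finitely many conditions (ii) therefore holds on a dense open set. Their intersection meets the open set on which (i) holds. ∎

Fix these projections from now on.

#### 2.4.4 An approximate measurement

Fix a player and a list. Define $\Psi(Z)=\operatorname{avg}\Gamma_iZ\Gamma_i$. With $\Gamma_i'=I-\Gamma_i$,
$$Z-\Psi(Z)=\operatorname{avg}\bigl(\Gamma_i'Z+Z\Gamma_i'-\Gamma_i'Z\Gamma_i'\bigr).$$
By (i), $\|\Psi-\mathrm{id}\|\le3/16$ with respect to the operator norm, so $\|\Psi^{-1}\|\le16/13$. Put $\eta=1/(100k)$ and $Y=I-\eta\sum_{i\in T}\Lambda_i$. Then
$$\|\Psi^{-1}(Y)-I\|\le\frac3{13}+\frac{16}{1300}<\frac14. \tag{6}$$

Let $G$ be the group generated by $g_1,\dots,g_N$ with the relations $g_i^2=1$ only. We work with finite sums $f=\sum_{w\in G^m}f_w\otimes w$, whose coefficients are matrices on the player's first registers. Put
$$|f|=\Bigl(\sum_w\|f_w\|^2\Bigr)^{1/2}.$$
The **degree** of $f$ is the largest length of a component of a word $w$ with $f_w\ne0$.

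Let $\delta$ be the projection of $\ell^2(G)$ onto the empty word. Define
$$\Theta_i=\Gamma_i\otimes\Bigl(\frac{1+g_i}2\Bigr)^{\otimes m},\qquad \Phi(f)=4^m\operatorname{avg}\Theta_if\Theta_i,\qquad \Phi_0=\Psi\otimes(\mathrm{id}+\delta)^{\otimes m}.$$
Both maps commute with taking adjoints. The map $\Phi$ raises the degree by at most two. The map $\Phi_0$ preserves the degree, and $|\Phi_0f|\le2^m|f|$ and $|\Phi_0^{-1}f|\le\frac{16}{13}|f|$. Appendix B proves
$$|(\Phi-\Phi_0)f|\le\frac{4.5\cdot4^m}{\sqrt k}\,|f|. \tag{7}$$

Set $h_0=2^{-m}\Psi^{-1}(Y)\otimes1$ and $h_{t+1}=-\Phi_0^{-1}(\Phi-\Phi_0)h_t$. Each $h_t$ is self-adjoint, has degree at most $2t$, and satisfies
$$|h_t|\le\tfrac54\,2^{-m}\kappa^t,\qquad \kappa=6\cdot4^m/\sqrt k.$$
Since $\sqrt k\ge1600^m$, we have $11^m\kappa\le1/5$. For $\tau\ge1$, put $h=\sum_{t<\tau}h_t$ and $z=\Phi_0h_\tau$. Telescoping gives
$$\Phi(h)+z=Y\otimes1. \tag{8}$$

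We now pass to matrices. Draw independent Haar unitaries $U_i^e$ of size $n$. Put $X_i^{x,e}=X(U_i^e)$ for the first player of $e$, and $X_i^{x,e}=X(-\overline{U_i^e})$ for the second. Substituting $X_i^{x,e}$ for $g_i$ in the factor of $G^m$ belonging to $e$ defines a $*$-homomorphism $\rho$ into matrices.

Appendix C proves that, for each fixed $f$ of degree at most $2t$, where $t\ge1$,
$$\Pr\bigl(\|\rho(f)\|\le11^{mt}|f|\bigr)\to1\qquad(n\to\infty). \tag{9}$$
Thus, for any fixed $\tau$, one choice of $n$ and of the unitaries satisfies this bound for $h_1,\dots,h_{\tau-1}$ and $z$, simultaneously for all players and lists. Using (6), we obtain
$$\rho(h)\ge2^{-m}\Bigl(\frac34-\frac54\sum_{t\ge1}5^{-t}\Bigr)I\ge0,\qquad \|\rho(z)\|\le\frac54\,5^{-\tau}. \tag{10}$$

#### 2.4.5 Exact correction

Let $\mathcal R$ be the inverse of the map in Lemma 4(ii). It preserves Hermitian matrices. It is a finite sum of maps $Z\mapsto aZb$, so $\|\mathcal R\otimes\mathrm{id}\|\le C_0$ for a constant $C_0$ independent of $n$ and $\tau$. Take $C_0$ valid for all players and lists.

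First choose $\tau$ with $\frac54C_05^{-\tau}\le\eta$, and then choose the unitaries so that (10) holds. For $i\in T$, define
$$E_i=\frac{4^m}{k}\,\rho(\Theta_i)\rho(h)\rho(\Theta_i)+(\Lambda_i\otimes I)\bigl[\eta I+(\mathcal R\otimes\mathrm{id})(\rho(z))\bigr](\Lambda_i\otimes I).$$
Both terms are positive semidefinite. By (8),
$$\sum_{i\in T}E_i=\rho(\Phi(h))+\rho(z)+\eta\sum_{i\in T}\Lambda_i\otimes I=I.$$
Moreover, $E_i$ is supported in the projection
$$P_i^x=\bigotimes_{e\ni x}P_i^{x,e},\qquad P_i^{x,e}=\alpha_i^{x,e}\otimes I+\gamma_i^{x,e}\otimes\frac{I+X_i^{x,e}}2,$$
which does not depend on the list. This is condition (b) of Lemma 1.

For $e=\{x,y\}$, we have $P_i^{y,e}=\overline{I-P_i^{x,e}}$. Let every pair share a maximally entangled state. Then (1) gives condition (a), and part 1 is proved.

#### 2.4.6 The lower bound

By Lemma 1, we may take $\psi=\bigotimes_e\psi_e$, where $\psi_e$ has full Schmidt rank $d_e$. Fix an arm $i$. Let $V^{x,e}\subseteq\mathbb C^{d_e}$ be the smallest subspace such that the range of $P_i^x$ lies in $V^{x,e}$ tensored with the other registers of $x$. That range is then contained in $\bigotimes_{e\ni x}V^{x,e}$.

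Let $e=\{x,y\}$. The other pair states have full Schmidt rank, so (a) forces $V^{x,e}\otimes V^{y,e}$ to be orthogonal to $\psi_e$. The pairing defined by $\psi_e$ is nondegenerate. Hence $\dim V^{x,e}+\dim V^{y,e}\le d_e$.

Let $r_x$ be the rank of $P_i^x$ divided by the dimension of player $x$. Then
$$\prod_xr_x\le\prod_{e=\{x,y\}}\frac{\dim V^{x,e}\,\dim V^{y,e}}{d_e^2}\le2^{-M(M-1)}.$$
So for each arm, some player has $r_x\le2^{-(M-1)}$. Since $N>M(k-1)$, the same player occurs for $k$ arms. By (b), the corresponding $k$ ranges span that player's space. Therefore $k\,2^{-(M-1)}\ge1$. ∎

### 2.5 Conjecture

The last argument uses the product form of the state. We expect, but have not proved, that entanglement among many players does not remove the exponential dependence.

**Conjecture.** *There is a constant $c>1$ such that, if $M\ge2$ players have perfect schemes at level $k$ for every $N\ge k$, then $k\ge c^M$.*

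## 3 Comparison with Classical Schemes

### 3.1 Baseline

A scheme with shared randomness alone has one-dimensional local spaces, so every projection in Lemma 1 is $0$ or $1$. Condition (a) says that the players own disjoint sets of arms. Condition (b) says that each of these sets meets every list, and so has at least $N-k+1$ elements. A perfect classical scheme therefore exists exactly when
$$k\ge N+1-\lfloor N/M\rfloor.$$

### 3.2 Performance comparison

The table gives the smallest level $k$ at which two players achieve both zero loss and zero conflicts, for $N\ge200$.

| Resource | Preferences disclosed | Smallest level |
|---|---|---|
| Coordinator [1] | Yes | $2$ |
| Shared randomness | No | $\lceil N/2\rceil+1$ |
| Shared randomness and entanglement | No | Between $4$ and $200$ |

This separation concerns exact conflict freedom. If rare conflicts are tolerated, the players can draw lists as in Lemma 1 and use a shared random order, with A taking the first arm of A's list and B the last arm of B's. The loss is zero. A conflict requires the lists to have exactly one common arm, and then has probability $((k-1)!)^2/(2k-1)!$. This is extremely small at $k=200$. Nevertheless, no classical zero-loss scheme eliminates conflicts once $N\ge2k-1$.

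## 4 Conclusion

Entangled players can reproduce private probabilistic preferences exactly, with no conflict and no communication, provided that the preferences are spread to a degree depending only on the number of players. For two players, entries up to $1/200$ are allowed, and $\log_2\log N$ qubit pairs are necessary and sufficient up to an additive constant.

Our constructions are existence proofs and do not supply an optical implementation. The exact two-player level also remains open, as do the gap between $2^{M-1}$ and $M^{O(M)}$ for pairwise schemes and the conjecture above.

## References

1. H. Shinkawa, N. Chauvet, G. Bachelier, A. Röhm, R. Horisaki, M. Naruse. Optimal preference satisfaction for conflict-free joint decisions. arXiv:2205.00799.
2. H. Shinkawa et al. Conflict-free joint sampling for preference satisfaction through quantum interference. *Phys. Rev. Applied* 18, 064018 (2022).
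3. N. Chauvet et al. Entangled-photon decision maker. *Sci. Rep.* 9 (2019).
4. T. Amakasu et al. Conflict-free collective stochastic decision making by orbital angular momentum of photons through quantum interference. *Sci. Rep.* 11 (2021).
5. M. Bavarian, B. Ghazi, E. Haramaty, P. Kamath, R. Rivest, M. Sudan. Optimality of correlated sampling strategies. arXiv:1612.01041.
6. G. Brassard, A. Broadbent, A. Tapp. Quantum pseudo-telepathy. *Found. Phys.* 35 (2005).
7. M. Flin, L. Li, J. Suomela. Quantum advantage for distributed symmetry breaking. arXiv:2609.26788.
8. T. Gur, L. Li. Impossibility of one-way one-round quantum 4-coloring via matrix-space stability. arXiv:2609.09091.
9. X. Coiteux-Roy, M. Flin, C. de Gois, M.-O. Renou, J. Suomela, I. Veeren. Distributed quantum algorithms cannot color cycles with probability 1. arXiv:2608.11720.
10. U. Haagerup. An example of a non nuclear C\*-algebra which has the metric approximation property. *Invent. Math.* 50 (1979).
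11. C.-F. Chen, J. Garza-Vargas, R. van Handel. A new approach to strong convergence II. The classical ensembles. arXiv:2412.00593.
12. G. Pisier. Random matrices and subexponential operator spaces. arXiv:1212.2053.
13. U. Haagerup, S. Thorbjørnsen. Random matrices and K-theory for exact C\*-algebras. *Doc. Math.* 4 (1999).
14. E. Meckes, M. Meckes. Spectral measures of powers of random matrices. *Electron. Commun. Probab.* 18 (2013).
15. U. Haagerup, G. Pisier. Bounded linear operators between C\*-algebras. *Duke Math. J.* 71 (1993).
16. M. Hastings. Random unitaries give quantum expanders. *Phys. Rev. A* 76, 032315 (2007).

## Appendix A: Existence of balanced unitaries

We use four known results. Below, $\lambda$ is the left regular representation of a free group, and $u_i$ is the image of its $i$th generator. A Ginibre matrix is an $n\times n$ matrix of independent centered complex Gaussians of variance $1/n$.

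* **(F1)** [10] If the scalars $c_w$ are supported on reduced words of length $j$, then $\|\sum_wc_w\lambda(w)\|\le(j+1)(\sum_w|c_w|^2)^{1/2}$.
* **(F2)** [11, Theorem 1.5] Fix $\varepsilon\in(0,1]$, a degree and a number of variables. Let $p$ be a noncommutative $*$-polynomial whose matrix coefficients have size bounded by a fixed polynomial in $n$. For independent Haar unitaries $U_i$ of size $n$, the probability that $\|p(U)\|>(1+\varepsilon)\|p(u)\|$ tends to zero, uniformly in $p$.
* **(F3)** [12, Corollary 4.5; 13] For independent Ginibre matrices $G_i$ and $n\times n$ matrices $a_i$, uniformly as $n\to\infty$,
$$\mathbb E\Bigl\|\sum_iG_i\otimes a_i\Bigr\|\le(2+o(1))\max\Bigl\{\Bigl\|\sum_ia_i^*a_i\Bigr\|,\Bigl\|\sum_ia_ia_i^*\Bigr\|\Bigr\}^{1/2}.$$
* **(F4)** [14] Let $F$ be a function of independent Haar unitaries of size $n$ that is $1$-Lipschitz for the $\ell^2$-sum of the Hilbert–Schmidt metrics. Then $\Pr(F\ge\mathbb EF+t)\le e^{-cnt^2}$ for an absolute constant $c>0$.

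*Proof of Lemma 3.* Take $k=200$ independent Haar unitaries. By (F1), (F2) and boundedness,
$$\limsup_{n\to\infty}\mathbb E\|\operatorname{avg}U_i\|\le2/\sqrt{200}<0.142.$$

For (2), we use Gaussian comparison and decoupling, following Pisier's approach to random quantum expanders. Norms of linear maps are taken with respect to $\|\cdot\|_2$.

Realize $U_i$ through the polar decomposition $G_i=U_i|G_i|$ of a Ginibre matrix. The two factors are independent. Unitary invariance and $\mathbb E|G_i|^2=I$ give
$$\mathbb E\,|G_i|Z|G_i|=\theta_nZ+(1-\theta_n)\frac{\operatorname{tr}Z}nI$$
for a scalar $\theta_n$. Taking the trace of this linear map yields $\theta_nn^2+1-\theta_n=\mathbb E(\operatorname{tr}|G_i|)^2$. By the quarter-circle law, $\theta_n\to(8/(3\pi))^2>0.72$. Furthermore,
$$\begin{aligned}
\mathbb E[G_iZG_i^*\mid U_i]-\tfrac{\operatorname{tr}Z}nI&=\theta_n\bigl(U_iZU_i^*-\tfrac{\operatorname{tr}Z}nI\bigr),\\
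\mathbb E[G_iZG_i\mid U_i]&=\theta_nU_iZU_i+(1-\theta_n)\tfrac{\operatorname{tr}(ZU_i)}nU_i.
\end{aligned}\tag{11}$$
The norm of $Z\mapsto\sum_i\operatorname{tr}(ZU_i)U_i/n$ is at most that of the Gram matrix $(\operatorname{tr}(U_i^*U_j)/n)_{ij}$. The latter norm tends to $1$ in mean.

Let $B(G,G')$ be either of the maps $Z\mapsto\sum_iG_iZG_i'^*$ and $Z\mapsto\sum_iG_iZG_i'$, where $G'$ is an independent copy of $G$. The mean of $B(G,G)$ is $Z\mapsto k(\operatorname{tr}Z/n)I$ in the first case and zero in the second. Jensen's inequality and the rotation $(G,G')\mapsto(G+G',G-G')/\sqrt2$ give
$$\mathbb E\|B(G,G)-\mathbb EB(G,G)\|\le\mathbb E\|B(G,G)-B(G',G')\|\le2\,\mathbb E\|B(G,G')\|.$$

In both cases $B(G,G')$ is distributed as $\sum_iG_i\otimes G_i'$. The block row and block column formed by the $G_i'$ are rectangular Gaussian matrices, whose norms tend to $1+\sqrt k$ in mean. By (F3), the right-hand side is therefore at most $4(1+\sqrt k)+o(1)$.

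Apply Jensen's inequality to (11). For large $n$, each of the two maps in (2) has expected norm at most
$$\frac{4(1+\sqrt{200})+1}{0.72\cdot200}<0.43.$$

All three norms are $2$-Lipschitz functions of the unitaries. By (F4), for large $n$ the family fails to be balanced with probability at most $3e^{-c'n}$, with $c'>0$ absolute. Among $N$ independent Haar unitaries, some family of $200$ fails with probability at most $3N^{200}e^{-c'n}$. This is less than one when $n\ge C\log N$ for a suitable absolute constant $C$. ∎

## Appendix B: Verification of inequality (7)

We use the standard device of splitting words by their end letters; see [15]. On $\ell^2(G)$, write the map $w\mapsto(1+g_i)w(1+g_i)$ as $\mathrm{id}+\delta+\Delta_i$, where
$$\Delta_iw=g_iw+wg_i+\mathbf 1_{\{w\ne1\}}\,g_iwg_i.$$
Then $\|\Delta_i\|\le3$, $\|\mathrm{id}+\delta\|=2$ and $\|\mathrm{id}+\delta+\Delta_i\|\le4$.

Let $p_i$ project onto the reduced words that begin or end with $g_i$. We have $\sum_ip_i\le2I$ and $(I-p_i)\Delta_i(I-p_i)=0$. Hence
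$$\Delta_i=p_i\Delta_i+(I-p_i)\Delta_ip_i.$$
Apply the operator Cauchy–Schwarz inequality to each of the two terms. For arbitrary contractions $Z_i$, it gives
$$\Bigl\|\sum_{i\in T}\Delta_i\otimes Z_i\Bigr\|\le2\cdot\sqrt2\cdot3\sqrt k\le9\sqrt k.$$

Now put
$$D_i=(\mathrm{id}+\delta+\Delta_i)^{\otimes m}-(\mathrm{id}+\delta)^{\otimes m}
=\sum_{j=1}^m(\mathrm{id}+\delta+\Delta_i)^{\otimes(j-1)}\otimes\Delta_i\otimes(\mathrm{id}+\delta)^{\otimes(m-j)}.$$
It follows that
$$\|\operatorname{avg}D_i\|\le\frac9{\sqrt k}\sum_{j=1}^m4^{j-1}2^{m-j}\le\frac{4.5\cdot4^m}{\sqrt k}.$$

The entries $D_i(v,w)$ are non-negative. The coefficient of $v$ in $(\Phi-\Phi_0)f$ is $\operatorname{avg}\sum_wD_i(v,w)\Gamma_if_w\Gamma_i$, so its norm is at most $\sum_w(\operatorname{avg}D_i)(v,w)\|f_w\|$. Taking the $\ell^2$ norm over $v$ proves (7). ∎

## Appendix C: Verification of estimate (9)

First consider one factor $G$. Let $w=g_{i_1}\cdots g_{i_j}$ be reduced, and write $X_w(u)=X(u_{i_1})\cdots X(u_{i_j})$. This block matrix is diagonal or antidiagonal according to the parity of $j$. Its nonzero entries are $u_{i_1}u_{i_2}^*u_{i_3}\cdots$ and $u_{i_1}^*u_{i_2}u_{i_3}^*\cdots$. Each is a reduced word of length $j$ that determines $w$.

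For matrix coefficients, the triangle inequality in each coordinate gives $\|\sum_vF_v\otimes\lambda(v)\|\le\|\sum_v\|F_v\|\lambda(v)\|$. Apply (F1) to each length $j\le2t$, and then the Cauchy–Schwarz inequality. Summing over the words of length at most $2t$, we obtain
$$\Bigl\|\sum_wF_w\otimes X_w(u)\Bigr\|\le(2t+1)^{3/2}\Bigl(\sum_w\|F_w\|^2\Bigr)^{1/2}.$$
By (F2), the same bound holds for Haar unitaries with an extra factor $2$, with probability tending to one. This requires only that the $F_w$ be independent of these unitaries and have size polynomial in $n$. Note that $2(2t+1)^{3/2}\le11^t$ for $t\ge1$.

The $m$ families used by one player are independent Haar families, because $-\overline U$ is Haar distributed whenever $U$ is. Condition on all but one family and apply the bound just proved. Then repeat the argument for each of the finitely many coefficients $F_w$, which involve $m-1$ families. After $m$ steps we obtain (9). ∎
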